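# On the Memory Needed to Learn Attacks on the Fly from Grounded Labellings

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Attacks amongst $n$ arguments can be learnt 'on the fly' from a stream of grounded labellings with quadratic memory, provided that every labelling can occur and the learner may wait indefinitely. We ask how much memory is needed when the stream has bounded length. Storing $O(n^2/\varepsilon)$ labellings, that is $O(n^3/\varepsilon)$ bits, is enough to find a graph that reproduces a random labelling with probability $1-\varepsilon$. We prove, without any complexity assumption, that a one-pass learner which does so for every source from $N$ independent labellings needs
$$\Omega\!\left(\frac{n^3}{\varepsilon\,\log(2+\varepsilon N/n^2)}\right)$$
bits, whenever $2^{-cn}\le\varepsilon\le c$ and $N\le 2^{cn}$, for a constant $c>0$. The same bound holds for the expected explanatory utility if also $\varepsilon\le c/n$. The hard source graphs become acyclic when a single attack is deleted. For acyclic sources, $O(n^2)$ bits and $O(n^2/\varepsilon)$ labellings suffice.

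### Keywords

Probabilistic Abstract Argumentation; Structure Learning; Memory Lower Bounds.

## 1. INTRODUCTION

In the structure learning problem of Riveret and Governatori [17], some arguments of a hidden argumentation graph are expressed at each round, and their grounded labelling is observed. The learner has to return a graph that explains such labellings. A stated benefit of their algorithm is that it discards each labelling after use and keeps only one credit per possible attack. Its guarantee, however, holds in the limit. It rests on waiting for labellings with at most two expressed arguments, and these may be exponentially rare.

This paper asks whether the benefit survives when the wait is bounded: *can a learner really forget the labellings?* For acyclic sources it can. With one more attack it essentially cannot. To reproduce all but a small fraction $\varepsilon$ of the labellings from a stream of length $\mathrm{poly}(n)/\varepsilon$, with $\varepsilon\ge 2^{-cn}$ for a small constant $c$, no learner saves more than a factor $O(\log n)$ over storing a sample of $O(n^2/\varepsilon)$ labellings. This applies in particular to every system of credit rules.

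Later work on learning attacks has dealt with synthesis from extensions [14] and with the time complexity of fitting complete labellings [13]. Bengel, Thimm and Rienstra [3] maintain constraints that represent all graphs consistent with the input, so that further labellings can be added. We know of no earlier memory lower bound for learning attacks.

In learning theory, Raz [15] showed that learning parities quickly takes quadratic memory. His second method [16] was extended to problems with an extractor property [9], and it gives cubic bounds for quadratic polynomials [2, 9]. There are versions for noisy labels [8, 18] and for statistical detection [19]. Brown, Bun and Smith [5] treat natural classes that are poor extractors. Their bounds concern agnostic learning and decay in proportion to $1/N$, whereas ours holds for noiseless data and decays logarithmically.

Our proof takes from [16, 9] the idea of truncating runs and tracking a high moment of an overlap with a target. It takes from [8] the idea that weak samples allow a higher moment. The extractor property fails in our setting, because a labelling reads only a few blocks of the hidden attacks. We therefore track all restrictions of the target to blocks at once, in the spirit of the blockwise density arguments of [10]. The other ingredient is specific to argumentation: a graph that tests its own attacks, and then uses a cycle to erase the trace of the test from the labelling.

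Section 2 recalls the framework and Section 3 states the problem. Section 4 treats acyclic sources, Section 5 proves the lower bound, and Section 6 concludes.

## 2. PROBABILISTIC ABSTRACT ARGUMENTATION

We use the setting of [17], which builds on [7, 1]. An *argumentation graph* $\mathcal G=\langle\mathcal A,\rightsquigarrow\rangle$ is a finite set of arguments with a binary attack relation. Throughout, $n=|\mathcal A|$ and logarithms are in base 2.

DEFINITION 1 (GROUNDED LABELLING). *A map from $\mathcal A$ to $\{\mathsf{in},\mathsf{out},\mathsf{un}\}$ is* complete *if an argument is $\mathsf{in}$ exactly when all its attackers are $\mathsf{out}$, and $\mathsf{out}$ exactly when some attacker is $\mathsf{in}$. The* grounded *labelling is the complete labelling with the least set of $\mathsf{in}$ arguments.*

DEFINITION 2 (SOURCE). *For a set $S\subseteq\mathcal A$ of* expressed *arguments, $L_{\mathcal G}(S)$ is the grounded labelling of the sub-graph induced by $S$, extended by the label $\mathsf{off}$ outside $S$. A* source *is a graph $\mathcal G$ with a probability distribution $P$ on the labellings $L_{\mathcal G}(S)$.*

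We need three standard facts.

- **(F1)** In a grounded labelling, the $\mathsf{in}$ arguments have *ranks* such that every expressed attacker of an $\mathsf{in}$ argument $A$ is attacked by an $\mathsf{in}$ argument of smaller rank than $A$.
- **(F2)** An acyclic graph has exactly one complete labelling, and it does not use $\mathsf{un}$.
- **(F3)** Deleting some $\mathsf{out}$ arguments from a complete labelling leaves a complete labelling of the remaining graph.

In (F1), the rank is the stage at which an argument enters the least fixed point of Dung's characteristic function [7]. Fact (F2) follows by induction along a topological order, and (F3) is immediate from Definition 1.

## 3. PROBLEM SETTING

Let $L$ be drawn from $P$, let $S$ be its set of expressed arguments, and let $\mathcal X$ be a graph on $\mathcal A$. We use two explanatory measures.

DEFINITION 3 (COVERAGE AND UTILITY). *The* coverage $\mathrm{Cov}(\mathcal X,P)$ *is the probability that $\mathcal X$* covers *$L$, meaning that $L_{\mathcal X}(S)=L$. The* expected explanatory utility $M(\mathcal X,P)$ *is the expected fraction of $S$ on which $L_{\mathcal X}(S)$ and $L$ agree. This fraction is taken to be 1 if $S$ is empty.*

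The second measure is the one given by Equations (1)–(6) of [17]. Clearly $M\ge\mathrm{Cov}$.

DEFINITION 4 (LEARNER). *An $(s,N)$-learner has $2^s$ states. It reads $N$ observations in turn. After each one it moves to a state that depends on its current state, the observation, the time and fresh random bits. Its output is computed from its last state.*

Computation and the clock are free, and only the memory carried between observations is counted. The problem is as follows.

**Given:**

- a set $\mathcal A$ of $n$ arguments and a tolerance $\varepsilon\in(0,1)$;
- a stream of $N$ labellings drawn independently from an unknown source $(\mathcal G,P)$;

**find,** with as few bits $s$ as possible and with probability at least $1/2$,

- a graph $\mathcal X$ on $\mathcal A$ whose coverage (or utility) is at least $1-\varepsilon$.

The baseline is the usual Occam argument [4].

THEOREM 1 (STORING THE STREAM). *Coverage $1-\varepsilon$ can be achieved with $N=\lceil (n^2+1)/\varepsilon\rceil$ and $s=2nN=O(n^3/\varepsilon)$.*

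PROOF. Store the labellings and return a graph that covers all of them. Such a graph exists, namely $\mathcal G$. The probability that some graph of coverage below $1-\varepsilon$ qualifies is at most $2^{n^2}(1-\varepsilon)^N\le 1/2$. □

If we only wanted the observed labellings to be *complete* in the returned graph, $n^2$ bits would do (compare [13]). Discard an attack whenever one of its ends is seen $\mathsf{in}$ and the other $\mathsf{in}$ or $\mathsf{un}$, as the first two credit rules of [17] do, and keep all the others. The result contains $\mathcal G$, and every observed labelling is complete in the corresponding sub-graph. The difficulty lies in making the labellings grounded.

## 4. LEARNING ATTACKS IN ACYCLIC GRAPHS

For an acyclic source, it is enough to keep a set $E$ of pairs that may be in conflict and an integer level for each argument. The *current graph* has the attack $A\rightsquigarrow A'$ if $\{A,A'\}\in E$ and $\mathrm{lev}(A)<\mathrm{lev}(A')$. It is always acyclic.

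**Algorithm 1** Learning with levels.

1. Let $E$ contain all pairs of distinct arguments, and set all levels to 0.
2. **for** a number of rounds chosen uniformly from $\{0,\dots,N-1\}$ **do**
3. &emsp;Read a labelling.
4. &emsp;Remove from $E$ every pair of $\mathsf{in}$ arguments.
5. &emsp;Simultaneously add 1 to the level of every $\mathsf{out}$ argument that has no $\mathsf{in}$ attacker in the current graph.
6. **end for**
7. **return** the current graph.

Stopping at a random time is a standard device [11]. With the clock it costs one bit: after $t$ rounds, freeze the state with probability $1/(N-t)$.

THEOREM 2 (ACYCLIC SOURCES). *Let $N=\lceil 2n^2/\varepsilon\rceil$. On an acyclic source, Algorithm 1 uses $O(n^2)$ bits and polynomial time per labelling, and it achieves coverage $1-\varepsilon$ with probability at least $1/2$.*

PROOF. A pair joined by an attack of $\mathcal G$ is never removed from $E$. Let $\mathrm{dep}(A)$ be the length of a longest path of $\mathcal G$ ending in $A$. We claim that $\mathrm{lev}\le\mathrm{dep}$ at all times. Suppose that this holds, that $A'$ is $\mathsf{out}$, and that $\mathrm{lev}(A')=\mathrm{dep}(A')$. An $\mathsf{in}$ attacker $A$ of $A'$ in $\mathcal G$ has $\mathrm{lev}(A)\le\mathrm{dep}(A)<\mathrm{lev}(A')$. So $A'$ is not raised, which proves the claim.

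The memory bound follows. Moreover, at most $\binom n2+\sum_A\mathrm{dep}(A)\le n^2$ labellings of any stream change $E$ or a level.

Consider a labelling that changes nothing. It has no $\mathsf{un}$ label, by (F2). In the current graph, no $\mathsf{in}$ argument attacks an $\mathsf{in}$ argument, and every $\mathsf{out}$ argument has an $\mathsf{in}$ attacker. The labelling is therefore complete, and it is covered by (F2).

Let $\mathcal X_t$ be the current graph after $t$ rounds of a run that is not stopped. We have shown that $\sum_{t<N}\mathbb E[1-\mathrm{Cov}(\mathcal X_t,P)]\le n^2$. The expected error of the output is thus at most $\varepsilon/2$, and Markov's inequality concludes. □

## 5. LEARNING ATTACKS IN CYCLIC GRAPHS

We first prove a memory bound for an auxiliary problem about tables of bits. We then encode these tables as attacks.

### 5.1 A problem about tables

We use the linear-size hash functions of Ishai, Kushilevitz, Ostrovsky and Sahai [12] (see also [6]).

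FACT (LINEAR-SIZE HASHING). *For every $m$ there is a function $h(a,z)\in\{0,1\}^m$ of a seed $a$ of $O(m)$ bits and an input $z\in\{0,1\}^m$ with two properties. It is computed from $(a,z)$ by a Boolean circuit with $O(m)$ gates of fan-in two. For $z\ne z'$ and a uniform seed $a$, the pair $(h(a,z),h(a,z'))$ is uniform.*

Let $p=2^{-j}$ with $1\le j\le m$. Put $\varphi(a,z)=0$ if the first $j$ bits of $h(a,z)$ are zero, and $\varphi(a,z)=1$ otherwise. For a uniform seed, the events $\varphi(a,z)=0$ have probability $p$ and are pairwise independent.

DEFINITION 5 (TABLE PROBLEM). *Let $m=kw$. There are $m$* rows*, divided into $k$* tables *of $w$ rows each. A uniformly random* secret *$x$ assigns a string $x_r\in\{0,1\}^w$ to each row $r$. A* selection *$B$ consists of one row from each table, and $x_B\in\{0,1\}^m$ is the concatenation of their strings.*

*An observation is a pair $(B,a)$, where $B$ is a uniform selection and $a$ is uniform amongst the seeds with $\varphi(a,x_B)=1$. The $N$ observations are independent given $x$. A learner* succeeds *if it outputs some $\hat x$ with $\hat x_r=x_r$ for at least half of the rows.*

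In this subsection, $m$ exceeds a sufficiently large absolute constant, $k$ is even, and
$$w\ge200,\qquad 2^{-m/256}\le p\le\tfrac12,\qquad N\le2^{m/64},\qquad k\ge104+\log(1+pN/m^2).\tag{1}$$
We put
$$\ell=\frac{mw}{1000},\qquad K=\frac{m}{128p},\qquad \theta=\frac{m}{64p}.$$

A set $J$ of rows *absorbs* a selection $B$ if $|B\cap J|>k/2$. Let $\alpha_t(J)$ be the number of the first $t$ selections $B_1,\dots,B_t$ that $J$ absorbs. The sequence $B_1,\dots,B_N$ is *regular* if
$$\alpha_t(J\cup B)-\alpha_t(J)\le\theta$$
for every $t\le N$, every $J$ with $|J|\le m/200$, and every selection $B$.

LEMMA 1 (REGULARITY). *The sequence of selections is regular with probability at least $1-2^{-m}$.*

PROOF. Fix $J$ and $B$, and let $J'=J\cup B$. Then $|J'|\le m/100$. A selection absorbed by $J'$ but not by $J$ meets $B$ in some table, and it has at least $k/2$ rows of $J'$ in the other tables.

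The rows of a uniform selection are independent, and their probabilities of lying in $J'$ sum to $|J'|/w\le k/100$. So a uniform selection has the above property with probability at most
$$\frac kw\cdot\frac{(k/100)^{k/2}}{(k/2)!}\le\frac kw\Big(\frac{2e}{100}\Big)^{k/2}\le\frac kw\,4^{-k}.$$
Let $\nu$ be the expected number of such selections amongst $B_1,\dots,B_N$. By (1) and $k^2\le 2^k$,
$$\frac{e\nu}{\theta}\le 64e\cdot\frac{pN}{m^2}\cdot k^24^{-k}\le2^{-96}.$$
Since $\theta\ge m/32$, the Chernoff bound shows that the number exceeds $\theta$ with probability at most $(e\nu/\theta)^\theta\le2^{-3m}$. There are at most $4^m$ pairs $(J,B)$. □

Now fix a regular sequence. The likelihood ratio of the $t$-th seed against a uniform seed is
$$\lambda_{t,a}(x)=\frac{\varphi(a,x_{B_t})}{1-p},\qquad\text{and}\qquad 0\le\lambda_{t,a}\le\frac1{1-p}\le2^{2p}\le2.$$

A *pattern* $(J,y)$ is a set $J$ of rows together with an assignment $y$ of strings to these rows. The number of patterns is $D=(2^w+1)^m\le2^{2mw}$.

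DEFINITION 6 (POTENTIAL). *Let $T$ be a set containing at least a fraction $2^{-2\ell}$ of all secrets. For a nonnegative function $g$ on secrets, the* score *of a pattern and the* potential *at time $t$ are*
$$\sigma_t(g;J,y)=2^{\,w|J|/4-2p\,\alpha_t(J)}\;\mathbb E_{x\in T}\big[g(x)\mathbf 1[x_J=y]\big],\qquad\Psi_t(g)=\sum_{(J,y)}\sigma_t(g;J,y)^K.$$

The potential is convex and nondecreasing in $g$. The first term of the exponent rewards patterns that fix more rows. The second pays for the observations that fall mostly inside $J$.

LEMMA 2 (ONE OBSERVATION). *If $0\le g\le2^\ell$ and $1\le t\le N$, then for a uniform seed $a$,*
$$\mathbb E_a\,\Psi_t(g\lambda_{t,a})\le(1+2^{-m/64})\,\Psi_{t-1}(g)+D.$$

PROOF. Write $B=B_t$. Call $\sigma_{t-1}(g;J,y)$ the *old* score of a pattern and $\sigma_t(g\lambda_{t,a};J,y)$ its *new* score. If the old score is zero, so is the new one. Otherwise let $f$ be the distribution of $x_B$ when $x\in T$ is drawn with weight $g(x)\mathbf 1[x_J=y]$, and put
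$$Z=\sum_z f(z)\,\frac{\varphi(a,z)}{1-p}\in[0,2^{2p}].$$
The new score is the old score times $Z$, with a further factor $2^{-2p}$ if $J$ absorbs $B$. We assign each pattern to the first of the following cases that applies. The assignment does not depend on $a$.

*Case 1: $|J|>m/200$.* At most a fraction $2^{2\ell-w|J|}$ of $T$ satisfies $x_J=y$. The new score is therefore at most $2^{3\ell+1-3w|J|/4}\le1$. These patterns contribute at most $D$ in total.

*Case 2: $J$ absorbs $B$.* The new score is at most the old score.

*Case 3: $f(z)\le2^{-m/16}$ for all $z$.* We have $\mathbb EZ=1$, and pairwise independence gives
$$\operatorname{Var}Z=\frac p{1-p}\sum_zf(z)^2\le2^{-m/16}.$$
By Taylor's theorem, $Z^K\le1+K(Z-1)+K^22^{2pK}(Z-1)^2$. Here $2pK=m/64$, and $K^2\le2^{m/64}$ by (1). Hence $\mathbb EZ^K\le1+2^{-m/32}$.

*Case 4: all other patterns.* Now $|J|\le m/200$, $|B\setminus J|\ge k/2$, and $f(z)>2^{-m/16}$ for some $z$. Such a $z$ agrees with $y$ on $J\cap B$, so $(J\cup B,y\cup z)$ is a pattern. By regularity, its old score is at least that of $(J,y)$ multiplied by
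$$2^{m/8-2p\theta-m/16}=2^{m/32}.$$
So the new score of $(J,y)$ is at most $2^{1-m/32}$ times the old score of $(J\cup B,y\cup z)$. The latter pattern and the set $J\cap B$ determine $(J,y)$, so each pattern is used in this way at most $2^k$ times. The total contribution of this case is at most
$$2^{k+K(1-m/32)}\,\Psi_{t-1}(g)\le2^{-m/32}\,\Psi_{t-1}(g).$$

The four cases add up to at most $(1+2\cdot2^{-m/32})\Psi_{t-1}(g)+D$. □

THEOREM 3 (MEMORY FOR TABLES). *Under the assumptions of this subsection, an $(s,N)$-learner with $s\le m^3/(10^6pk)$ succeeds in the table problem with probability at most $2^{-m/10}$.*

PROOF. The selections are independent of $x$, and we condition on a regular sequence. Let $V_t$ be the state of the learner after $t$ observations. We compare the real run with a *reference run*, in which the seeds are uniform and independent. Let $\mu_t$ be the law of $V_t$ in the reference run, and let $\mathbb E_0$ denote expectation in that run. States with $\mu_t(v)=0$ are not reached in the real run either, and we ignore them.

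*Truncation.* We define a halting rule for the real run by induction on $t$. Put
$$g_{t,v}(x)=\frac{\Pr[V_t=v\text{ and the run is not halted before time }t\mid x]}{\mu_t(v)},$$
and halt at time $t$ if $g_{t,V_t}(x)>2^\ell$. Let $\bar g_{t,v}=g_{t,v}\mathbf 1[g_{t,v}\le2^\ell]$. Then $g_{0,v}=1$, and summing over the previous state and the seed $a_t$ gives
$$g_{t,V_t}=\mathbb E_0\big[\bar g_{t-1,V_{t-1}}\,\lambda_{t,a_t}\,\big|\,V_t\big].\tag{2}$$
In particular, $g_{t,v}\le2^{\ell+1}$.

*The potential stays small.* Let $T$ be any set as in Definition 6. Equation (2), Jensen's inequality, Lemma 2 and $\bar g\le g$ give
$$\mathbb E_0\Psi_t(g_{t,V_t})\le(1+2^{-m/64})\,\mathbb E_0\Psi_{t-1}(g_{t-1,V_{t-1}})+D.$$
At time 0, every score is at most $2^{w|J|/4}\min(1,2^{2\ell-w|J|})\le2^{\ell/2}$. Since $N\le2^{m/64}$, for all $t\le N$ we obtain
$$\mathbb E_0\Psi_t(g_{t,V_t})\le e(N+1)D\,2^{\ell K/2}\le2^{3mw+\ell K/2}.\tag{3}$$

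*Halting is rare.* For $t\ge1$, let $T_{t,v}=\{x:g_{t,v}(x)>2^\ell\}$, and let $\delta_{t,v}$ be the fraction of secrets that lie in this set. The run halts at time $t$ in state $v$ with probability at most $\mu_t(v)\,2^{\ell+1}\delta_{t,v}$. The pairs $(t,v)$ with $\delta_{t,v}<2^{-2\ell}$ contribute at most $2N2^{-\ell}$ in total.

For any other pair, apply (3) with $T=T_{t,v}$. The empty pattern has score greater than $2^\ell$ for $g_{t,v}$, so the left side of (3) is at least $\mu_t(v)2^{\ell K}$. Hence $\mu_t(v)\le2^{3mw-\ell K/2}$. There are at most $N2^s$ pairs, and $s\le\ell K/4$. These pairs therefore contribute at most
$$N2^{s}\,2^{\ell+1}\,2^{3mw-\ell K/2}\le2^{4mw-\ell K/4}\le2^{-\ell},$$
where we used $mw=1000\ell$ and $K\ge m/64$.

*Success without halting is rare.* A fixed $\hat x$ succeeds for at most a fraction $2^{m-mw/2}$ of the secrets. Since $\bar g_{N,v}\le2^\ell$, the probability of succeeding without being halted is at most $2^{\ell+m-mw/2}\le2^{-\ell}$.

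Together with Lemma 1, the success probability is at most $2^{-m}+(2N+2)2^{-\ell}$. This is at most $2^{-m/10}$, because $\ell\ge m/5$. □

### 5.2 Hiding the tables in attacks

We want a labelling to show that $\varphi(a,x_B)=1$ and to reveal nothing else about $x$. All labels are visible, so a direct simulation of a circuit would reveal $x_B$. A cycle removes this obstacle.

EXAMPLE 1. *Take the attacks $c_b\rightsquigarrow d_b\rightsquigarrow g\rightsquigarrow o\rightsquigarrow c_b$ for $b=0,1$, and an unattacked argument $r$. If $r$ attacks nothing, all the other arguments are $\mathsf{un}$. If $r$ attacks $c_0$, then $d_0$ and $o$ are $\mathsf{in}$, so $c_1$ is also $\mathsf{out}$ and $d_1$ is also $\mathsf{in}$. If $r$ attacks $c_1$ instead, the labelling is the same. It shows that the attacks of $r$ pass a test, but not how they pass it.*

Each of the $m$ *positions* $q$ of the string $x_B$ belongs to one table. For a row $r$ of that table, we write $x_r(q)$ for the corresponding bit. We take the following arguments:

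- one argument for each row;
- for each position $q$ and bit $b$, a *column* $c_{q,b}$, which belongs to the table of $q$, and an argument $d_{q,b}$ attacked by $c_{q,b}$;
- for each index $i$ of the seed and bit $b$, an argument $u_{i,b}$;
- two switches $\mathit{sw}_1$ and $\mathit{sw}_2$.

By De Morgan's laws, there is a monotone circuit $\varphi^+$ of size $O(m)$ that outputs $\varphi(a,z)$ when its true inputs are exactly the $u_{i,a_i}$ and the $d_{q,z(q)}$. Consider the monotone circuit
$$C=\big(\mathit{sw}_1\wedge\varphi^+\big)\ \vee\ \Big(\mathit{sw}_2\wedge\bigwedge_q(c_{q,0}\vee c_{q,1})\Big).$$
Its gates have fan-in at most two. By inserting one-input OR gates, we make all fan-outs at most two while keeping size $O(m)$. We then feed the value of $C$, through a single wire, into a binary tree of one-input OR gates with $3m$ leaves. These leaves are the *outputs*.

Each gate becomes an argument, in the usual way. An OR gate is attacked by one new argument, which is attacked by the inputs of the gate. An AND gate is attacked by two new arguments, each attacked by one of the two inputs. The gates and these new arguments are the *circuit arguments*. Finally, we match the $3m$ outputs with the $m$ rows and $2m$ columns, and each output attacks its partner.

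DEFINITION 7 (SOURCE GRAPHS). *The* skeleton *is the graph just described. For a secret $x$, the graph $\mathcal G_x$ is the skeleton together with the attacks $r\rightsquigarrow c_{q,x_r(q)}$, for every row $r$ and every position $q$ of its table.*

*A pair formed by a row and a column of the same table is* free*. A graph is* faithful *if it differs from the skeleton only by attacks between the two members of free pairs.*

The skeleton has at most $\gamma m$ arguments, for an absolute constant $\gamma$, and each of them has at most four neighbours in it. The graph $\mathcal G_x$ has no self-attacks. All its cycles use the single attack that leads from the last gate of $C$ into the tree.

Consider a grounded labelling of a faithful graph in which all circuit arguments are expressed, except possibly some outputs. Induction over the gates, using (F1) for the second part, gives the following.

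**(∗)** If the inputs labelled $\mathsf{in}$ make $C$ true, then every expressed output is $\mathsf{in}$. Conversely, if an output is $\mathsf{in}$, then the $\mathsf{in}$ inputs of smaller rank make $C$ true.

DEFINITION 8 (SOURCE DISTRIBUTIONS). *The distribution $P_x$ labels, according to $\mathcal G_x$, a set of expressed arguments of one of three kinds. Each kind has probability $1/3$.*

1. Hash test. *Draw an observation $(B,a)$ of the table problem. Express the rows of $B$, all columns, all $d_{q,b}$, the $u_{i,a_i}$, the switch $\mathit{sw}_1$, and all circuit arguments except the outputs matched with rows.*
2. Row test. *Draw a uniform selection $B$. Express the rows of $B$, all columns, the switch $\mathit{sw}_2$, and all circuit arguments except the outputs matched with columns.*
3. Skeleton test. *Take a uniform subset of the arguments. For each table, toss a fair coin, and remove either all its rows or all its columns accordingly. Express the rest.*

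LEMMA 3 (NO LEAKAGE). *A labelling drawn from $P_x$ can be computed from its set of expressed arguments, without knowing $x$.*

PROOF. In a hash test, the rows of $B$ have no expressed attacker, so they are $\mathsf{in}$. Hence all $d_{q,x_B(q)}$ are $\mathsf{in}$, as are the $u_{i,a_i}$ and $\mathit{sw}_1$. Since $\varphi(a,x_B)=1$ and $C$ is monotone, (∗) shows that the expressed outputs are $\mathsf{in}$. Thus all columns are $\mathsf{out}$. Without the columns, the expressed sub-graph is acyclic and independent of $x$. Its labels are then determined by (F3) and (F2).

In a row test, the columns $c_{q,1-x_B(q)}$ have no expressed attacker, so they are $\mathsf{in}$, as is $\mathit{sw}_2$. By (∗) the expressed outputs are $\mathsf{in}$, and the rows of $B$ are $\mathsf{out}$. Without these rows, the expressed sub-graph is acyclic and independent of $x$, and we conclude in the same way.

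In a skeleton test, no free pair is expressed, so the expressed sub-graph is independent of $x$. □

The learner may return any graph, so we must show that a different graph cannot pass the tests without encoding the secret.

LEMMA 4 (THE SKELETON IS FORCED). *If $\mathcal X$ is not faithful, it fails to cover a skeleton test with probability at least $2^{-12}$.*

PROOF. Let $A,A'$ be arguments, possibly equal, that do not form a free pair. Call them *isolated* if they are expressed and none of their other neighbours in the skeleton is. This happens with probability at least $\frac14\cdot2^{-10}$.

Suppose first that $\mathcal X$ has an attack between such $A,A'$ that are not adjacent in the skeleton. This includes self-attacks. When they are isolated, both are $\mathsf{in}$ for $\mathcal G_x$, which is impossible for $\mathcal X$.

Otherwise, every attack of $\mathcal X$ joins a free pair or two neighbours in the skeleton, and $\mathcal X$ differs from the skeleton on some pair of neighbours $A,A'$. When these are isolated, neither graph joins them to any other expressed argument. The four graphs on two arguments without self-attacks have four different grounded labellings, so the test is not covered. □

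For any graph $\mathcal X$, define $\hat x=\hat x(\mathcal X)$ by putting $\hat x_r(q)=1$ if $r$ attacks $c_{q,1}$ in $\mathcal X$, and $\hat x_r(q)=0$ otherwise.

LEMMA 5 (THE SECRET IS FORCED). *If $\mathcal X$ is faithful and $M(\mathcal X,P_x)\ge1-p/(6\gamma)$, then $\hat x_r=x_r$ for at least half of the rows.*

PROOF. Call a row *blocked* if a column attacks it in $\mathcal X$. Call it *ambiguous* if it is not blocked and attacks both columns of some position. A row $r$ that is neither attacks only columns of the form $c_{q,\hat x_r(q)}$. We prove two claims about the labellings of $\mathcal X$. In each proof we suppose that some output is $\mathsf{in}$, and we let $o$ be one of least rank.

*Claim 1. If $B$ contains an ambiguous row $r$, no output is $\mathsf{in}$ in the row test for $B$.*

Let $r$ attack both columns of position $q$. The switch $\mathit{sw}_1$ is $\mathsf{off}$, so by (∗) one of these columns is $\mathsf{in}$ with smaller rank than $o$. By (F1), $r$ has an $\mathsf{in}$ attacker of still smaller rank. The only attacker of $r$ is an output, which contradicts the choice of $o$.

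*Claim 2. If $B$ contains no ambiguous row and $\varphi(a,\hat x_B)=0$, no output is $\mathsf{in}$ in the hash test for $(B,a)$.*

Let $d_{q,b}$ be $\mathsf{in}$ with smaller rank than $o$. By (F1), $c_{q,b}$ has an $\mathsf{in}$ attacker of still smaller rank. This attacker is not an output, so it is the row $r$ of $B$ in the table of $q$.

The row $r$ is not blocked. Indeed, a column attacking $r$ would need an $\mathsf{in}$ attacker of smaller rank than $r$, and its only possible expressed attackers are $r$ and an output. Hence $b=\hat x_B(q)$.

Since $\mathit{sw}_2$ is $\mathsf{off}$, (∗) now shows that $\varphi^+$ is made true by some of the $u_{i,a_i}$ and $d_{q,\hat x_B(q)}$. By monotonicity $\varphi(a,\hat x_B)=1$, a contradiction.

In the source labellings of both tests, at least $m$ outputs are $\mathsf{in}$, as the proof of Lemma 3 shows. So in the situation of either claim, $\mathcal X$ mislabels at least a fraction $1/\gamma$ of the expressed arguments.

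Suppose that more than half of the rows have $\hat x_r\ne x_r$. Then this holds within some table, so $\hat x_B\ne x_B$ for more than half of the selections. For each such $B$, either Claim 1 applies, or Claim 2 applies with probability
$$\Pr_a[\varphi(a,\hat x_B)=0\mid\varphi(a,x_B)=1]=p.$$
Therefore $1-M(\mathcal X,P_x)>\frac12\cdot\frac13\cdot\frac p\gamma$, contrary to the assumption. □

### 5.3 Space complexity

THEOREM 4 (SPACE LOWER BOUND). *There is a constant $c>0$ such that the following holds for all sufficiently large $n$. Let $2^{-cn}\le\varepsilon\le c$ and $N\le2^{cn}$, and consider an $(s,N)$-learner on $n$ arguments with*
$$s\le\frac{c\,n^3}{\varepsilon\,\log(2+\varepsilon N/n^2)}.$$
*Then there is a source on which the learner returns a graph of coverage at least $1-\varepsilon$ with probability at most $2^{-cn}$. The source graph has no self-attacks, and it becomes acyclic when one attack is deleted. If also $\varepsilon\le c/n$, the same holds with utility in place of coverage.*

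PROOF. Let $p$ be the power of two with $6\gamma\varepsilon\le p<12\gamma\varepsilon$. Let $k$ be the least even integer with $k\ge104+\log(1+4\gamma^2pN/n^2)$. Put $w=\lfloor n/(\gamma k)\rfloor$ and $m=kw$.

We have $k=O(\log(2+\varepsilon N/n^2))$ and $k\le cn+O(1)$. So for $c$ small and $n$ large, $n/(2\gamma)\le m\le n/\gamma$, the conditions (1) hold, and $s\le m^3/(10^6pk)$. We also take $c\le2^{-14}$. We pad the graphs $\mathcal G_x$ to $n$ arguments with arguments that are never expressed, and we ignore these in any returned graph.

We turn the learner into an $(s,N)$-learner for the table problem. On an observation $(B,a)$, choose uniformly between the hash test for $(B,a)$, the row test for $B$, and a fresh skeleton test. Compute its labelling by Lemma 3 and pass it on. The resulting stream consists of independent draws from $P_x$. When a graph $\mathcal X$ is returned, output $\hat x(\mathcal X)$.

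By Lemma 4, a graph that is not faithful has $1-\mathrm{Cov}>2^{-14}$ and $1-M>2^{-14}/n$. Hence, in either version of the theorem, a graph that meets the target is faithful and has $M\ge1-\varepsilon\ge1-p/(6\gamma)$. By Lemma 5, the new learner then succeeds.

By Theorem 3, this has probability at most $2^{-m/10}\le2^{-cn}$ on average over $x$. Some source $(\mathcal G_x,P_x)$ therefore satisfies the same bound. □

Theorems 1 and 4 give the following.

COROLLARY 1 (OPTIMAL MEMORY). *Let $2^{-cn/2}\le\varepsilon\le c$ and $N\ge(n^2+1)/\varepsilon$. The least memory that achieves coverage $1-\varepsilon$ on all sources is*

- *$\Theta(n^3/\varepsilon)$ if $N=O(n^2/\varepsilon)$;*
- *between $\Omega(n^3/(\varepsilon\log n))$ and $O(n^3/\varepsilon)$ if $N\le n^{O(1)}/\varepsilon$.*

*If also $\varepsilon\le c/n$, the same holds for utility $1-\varepsilon$.*

Two conventions of [17] can be accommodated, by applying Theorem 4 with $2\varepsilon$ and decreasing $c$.

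First, [17] assumes that every labelling of the source graph has positive probability. Mixing the uniform distribution into $P_x$ with weight $2^{-n}$ ensures this. It changes the stream with probability at most $N2^{-n}$, and an error of at most $\varepsilon$ under the mixture is an error of at most $2\varepsilon$ under $P_x$.

Second, [17] evaluates graphs on the empirical distribution of the stream. Suppose that $N\ge8n^2/\varepsilon$. By the Chernoff bound, the probability that some graph has empirical error at most $\varepsilon$ and true error above $2\varepsilon$ is at most $2^{n^2}e^{-\varepsilon N/4}\le2^{-n^2}$. For such $N$, the lower bound thus holds for the empirical measures too.

## 6. CONCLUSION

We asked whether attacks can be learnt from a stream of bounded length without remembering the labellings. For acyclic sources, quadratic memory and $O(n^2/\varepsilon)$ labellings suffice. One further attack raises the memory for coverage $1-\varepsilon$ to the order of $n^3/\varepsilon$, which is the cost of storing a sample. In the range of Corollary 1, this is tight for streams of length $O(n^2/\varepsilon)$, and tight up to a factor $O(\log n)$ for streams of length $\mathrm{poly}(n)/\varepsilon$.

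In particular, consider any credit rules that keep $O(\log n)$ bits per attack. For a small constant $\varepsilon$, Theorem 4 shows that they need $2^{\Omega(n/\log n)}$ labellings to achieve coverage $1-\varepsilon$ on all sources.

Two questions remain open. We do not know whether the logarithmic factor in Theorem 4 is necessary. Our bound for utility requires $\varepsilon\le c/n$, because a departure from the skeleton may cost only one label, and the memory needed for utility $1-\varepsilon$ at constant $\varepsilon$ is not determined here.

## REFERENCES

[1] P. Baroni, M. Caminada, and M. Giacomin. An introduction to argumentation semantics. *Knowledge Engineering Review*, 26(4):365–410, 2011.

[2] P. Beame, S. Oveis Gharan, and X. Yang. Time-space tradeoffs for learning finite functions from random evaluations, with applications to polynomials. In *Proceedings of COLT*, 2018.

[3] L. Bengel, M. Thimm, and T. Rienstra. Learning argumentation frameworks from labelings. *Argument & Computation*, 15(2):121–159, 2024.

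[4] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Occam's razor. *Information Processing Letters*, 24(6):377–380, 1987.

[5] G. Brown, M. Bun, and A. Smith. Strong memory lower bounds for learning natural models. In *Proceedings of COLT*, 2022.

[6] E. Druk and Y. Ishai. Linear-time encodable codes meeting the Gilbert–Varshamov bound and their cryptographic applications. In *Proceedings of ITCS*, 2014.

[7] P. M. Dung. On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and n-person games. *Artif. Intell.*, 77(2):321–358, 1995.

[8] S. Garg, P. K. Kothari, P. Liu, and R. Raz. Memory-sample lower bounds for learning parity with noise. arXiv:2107.02320, 2021.

[9] S. Garg, R. Raz, and A. Tal. Extractor-based time-space lower bounds for learning. In *Proceedings of STOC*, pages 990–1002, 2018.

[10] M. Göös, S. Lovett, R. Meka, T. Watson, and D. Zuckerman. Rectangles are nonnegative juntas. *SIAM J. Comput.*, 45(5):1835–1869, 2016.

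[11] D. P. Helmbold and M. K. Warmuth. On weak learning. *J. Comput. Syst. Sci.*, 50(3):551–573, 1995.

[12] Y. Ishai, E. Kushilevitz, R. Ostrovsky, and A. Sahai. Cryptography with constant computational overhead. In *Proceedings of STOC*, pages 433–442, 2008.

[13] J. Mumford, I. Sassoon, E. Black, and S. Parsons. On the complexity of determining defeat relations consistent with abstract argumentation semantics. In *Proceedings of COMMA*, 2022.

[14] A. Niskanen, J. P. Wallner, and M. Järvisalo. Synthesizing argumentation frameworks from examples. *J. Artif. Intell. Res.*, 66:503–554, 2019.

[15] R. Raz. Fast learning requires good memory: A time-space lower bound for parity learning. In *Proceedings of FOCS*, pages 266–275, 2016.

[16] R. Raz. A time-space lower bound for a large class of learning problems. In *Proceedings of FOCS*, pages 732–742, 2017.

[17] R. Riveret and G. Governatori. On learning attacks in probabilistic abstract argumentation. In *Proceedings of AAMAS*, 2016.

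[18] An optimal memory lower bound for learning parity with noise. Preprint, arXiv:2612.49123.

[19] Memory-sample tradeoffs in high-dimensional statistics. Preprint, arXiv:2612.42591.
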